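# An Exponential Limit for Robust Quantum Gate Control, Attained with Ancillas and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants in the exponent, the smallest worst-case gate infidelity that amplitude-bounded control can reach against an unknown but bounded quantum environment. The control Hamiltonian has norm at most $v$, and the gate lasts at least $1/v$. The uncertain Hamiltonian, bath self-dynamics included, is time independent and has norm at most $\Omega$. It involves a bath of any finite dimension and acts on the system through a matrix algebra of dimension $\kappa$, with $\kappa=2$ for a dephasing qubit and $\kappa=d^2$ for arbitrary coupling to $d$ levels. The controller may use noiseless ancillas, measurements, and a heralded completion time. For every target and $v\ge10\Omega$, the optimal infidelity is $\exp\{-\Theta(\ln(v/\Omega)+v/(\kappa\Omega))\}$. The lower bound applies in particular to all open-loop pulses. The matching strategy is explicit, and both bounds hold to all orders in the coupling. For ordinary pulses, with full control, no ancillas and a fixed gate time, we prove the corresponding exponential law for the error of first order in the coupling. We also show that canceling $N$ time moments of the error takes time $\Theta(\kappa N^2/v)$. Whether ordinary pulses attain the limit to all orders is left open.

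## I. Introduction

The cost of a fault-tolerant quantum computer is governed by the error rate of its physical gates, and much of that error comes from couplings that are known only roughly. Pulse shaping and dynamical decoupling suppress such couplings before any error correction is applied. How far can this be taken with a drive of finite strength?

Kosut, Lidar and Rabitz [1] posed this question in the terms of classical robust control. The uncertain Hamiltonian is known only to lie in a norm-bounded set, and one asks for the best performance of any control strategy. Their theorem guarantees a fidelity for a given pulse in terms of its time-averaged error. It does not exclude that another pulse, or a controller with ancillas and feedback, does arbitrarily better. The true limit is described as unknown in [2].

Our main result, Theorem 1, identifies this limit for time-independent uncertainty and gates lasting at least $1/v$. Let $R=v/\Omega\ge10$ be the ratio of the control strength to the uncertainty. Among strategies that may use noiseless ancillas and announce when they have finished, the best worst-case fidelity $F^*$ satisfies

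$$
\ln\frac1{1-F^*}=\Theta\Big(\ln R+\frac R\kappa\Big).\tag{1}
$$

The implied constants depend on neither the target nor the dimensions.

Two features of (1) stand out. First, the error floor is positive however long the gate lasts, even if the controller is an ideal quantum computer. Second, exponential suppression is governed by $R/\kappa$ rather than $R$. For $q$ qubits with arbitrary coupling, it sets in only when the drive exceeds the uncertainty by a factor of order $4^q$.

The strategy that attains (1) needs resources beyond pulse shaping. Theorem 2 shows that ordinary pulses obey the same exponential law at first order in the coupling. It converts any reversible pulse that meets the design criterion of [1] into one of arbitrarily high filter order, without raising its peak amplitude.

Sections II and III define the model and the fidelity. Section IV states the limit, and Section V interprets it. Sections VI and VII treat ordinary pulses, and Section VIII concludes. Proofs are in the Appendices.

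The closest earlier result is that of Khodjasteh, Erdélyi and Viola [3]. They proved an exponential error floor for a qubit under Gaussian dephasing, controlled by ideal $\pi$ pulses with a minimum spacing, and showed that Uhrig's sequences [4] reach the same form. We know of no such law for bounded controls, general couplings or general controllers. With bounded controls, first-order constructions appear in [5], and concatenation [6] gives error bounds of the form $\exp(-c\ln^2R)$. Minimum times for first-order robustness against static errors were obtained in [7,8]. Moment cancellation has been studied with ideal pulses [9] and shaped qubit pulses [10], and general existence criteria are given in [11].

Our proofs borrow several ideas. The converse is a waterbed argument [12] combined with Kato's method of smooth perturbations [13]. The matching strategy combines Richardson extrapolation of stretched pulses [14], linear combinations of unitaries [15] and teleportation [16]. Theorem 2 uses the Markov moment problem [17] and Stieltjes' equations for the zeros of Jacobi polynomials [18].

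## II. Uncertainty Modeling

### A. Open bipartite system

The system $S$ has Hilbert space $\mathbb C^k\otimes\mathbb C^r\otimes\mathbb C^m$, of dimension $d=krm$. The uncertainty acts arbitrarily on the first factor, diagonally on the second, and trivially on the third. It therefore acts through the algebra

$$
\mathcal N=M_k\otimes{\rm Diag}_r\otimes I_m,\qquad \kappa=\dim\mathcal N=k^2r\ge2 .
$$

Arbitrary coupling has $\kappa=d^2$, and arbitrary dephasing has $\kappa=d$. The span of any group of Pauli strings has this form in a suitable basis.

The *uncertainty set* consists of all time-independent Hamiltonians

$$
H=I\otimes H_B+\sum_\alpha S_\alpha\otimes B_\alpha,\qquad S_\alpha\in\mathcal N,\quad\|H\|\le\Omega,\tag{2}
$$

with a bath $B$ of any finite dimension. Constant coherent errors correspond to $B_\alpha\propto I$. Throughout, $\hbar=1$ and $\|\cdot\|$ is the operator norm.

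### B. Control strategies

A *strategy* is chosen without knowledge of $H$. It consists of:

1. A finite-dimensional ancilla $A$, not coupled to the bath and prepared in a pure state.
2. A piecewise continuous Hamiltonian $H_c(t)$ on $SA$ with $\|H_c(t)\|\le v$, which is added to $H$.
3. Finitely many instantaneous unitaries on $A$ alone.
4. Checkpoints $1/v\le t_1<\dots<t_\ell=T$. At each one, a yes/no measurement of $A$ decides whether the gate is complete. At the last one the answer is always yes.

Randomization and measurement-based feedback are included, because outcomes can be stored in $A$ and $H_c$ can be conditioned on them. The condition $t_1\ge1/v$ excludes performing the identity by doing nothing. For comparison, a traceless gate such as the Hadamard gate needs time $\pi/(2v)$ even without uncertainty.

A *pulse* is a strategy with no ancilla and one checkpoint. We write $U_S(t)$ for its uncertainty-free propagator.

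## III. Fidelity

Store the checkpoint outcomes coherently in $A$, and take each branch at the moment it is declared complete. A strategy then defines an isometry $U$ from $SB$ to $SBA$. For a target unitary $W$ on $S$, set

$$
F(H)=\max_{W_B}\min_\psi\big|\langle\psi|(W\otimes W_B)^\dagger U|\psi\rangle\big|,\qquad
\varepsilon(H)=\min_{W_B}\|U-W\otimes W_B\|.
$$

Here $\psi$ ranges over all system-bath states, including entangled ones, and $W_B$ over isometries from $B$ to $BA$. This is the worst-case fidelity of [1] with the final bath operation left free. Fixing that operation can only lower the fidelity, so our converse also applies to that convention.

For isometries, $\|U-V\|^2=2-2\min_\psi{\rm Re}\langle\psi|V^\dagger U|\psi\rangle$. Numerical ranges are convex and $W_B$ absorbs a phase, so

$$
F(H)=\max\{1-\tfrac12\varepsilon(H)^2,\,0\}.\tag{3}
$$

Let $\varepsilon_{\rm wc}$ be the supremum of $\varepsilon(H)$ over the set (2). Let $F^*$ be the supremum, over strategies, of $\inf_HF(H)$.

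## IV. Robust Performance Limit

**Theorem 1 (Ultimate Performance Limit).** *In the model of Section II, let $R=v/\Omega\ge1$ and let $W$ be any target.*

*(a) Every strategy has*
$$\varepsilon_{\rm wc}\ge10^{-6}\,R^{-1}e^{-1512R/\kappa}.$$

*(b) Some strategy has*
$$\varepsilon_{\rm wc}\le\min\big\{\pi/R,\ 14\,e^{-R/(800\kappa)}\big\}.$$

*Consequently (1) holds for $R\ge10$.*

The last statement follows from (3) and the inequality $\min\{x,y\}\le\sqrt{xy}$. The constants are crude, and we have not optimized them.

### Sketch of proof

For a time of order $1/v$, no control can hide the input from the bath. We exhibit a projector whose expectation is close to $1$ during this time for one input. For a second input with the same bath marginal, its expectation averages at most $1/\kappa$. An expectation of a projector cannot be negative, so the initial excess takes a time of order $\kappa/v$ to compensate. A bath of bandwidth $\Omega$ can resolve such an interval by using the tail of a wave packet that passed before the gate began. The cost in signal is $e^{-O(R/\kappa)}$. Appendix A gives the details.

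For (b), an instantaneous pulse chosen coherently among $\kappa$ operators would teleport the input into the ancilla before the bath could act. An instantaneous pulse can be extrapolated from slow ones, but some extrapolation weights are negative. We turn the extrapolation formula into a unitary on the ancilla. It maps the slow pulses of positive weight to the ideal pulse plus the slow pulses of negative weight.

These leftover branches are reused. One of the $\kappa$ required operators is the identity, and a leftover slow pulse is the same as the identity followed by that pulse. Supplying the other $\kappa-1$ partners of each such branch produces a geometric series. The series converges when the negative weight is below $1/(\kappa-1)$, which permits an extrapolation degree of order $R/\kappa$. The same unitary then returns the state to $S$, repeating until success. Appendix B gives the details.

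## V. Interpretations

### A. Onset of robustness

For $R\le\kappa$, both bounds in Theorem 1 are proportional to $1/R$. A single uncorrected pulse is then optimal up to a universal factor. For $R\gg\kappa\ln\kappa$, the term $R/\kappa$ dominates (1), and the number of attainable digits of fidelity grows linearly with the drive.

### B. Other couplings

The limit is monotone in the uncertainty set. Consider any subset of the Hamiltonians of norm at most $\Omega$ on a qubit register that includes the dephasing model (2) for one qubit. Part (a) applies with $\kappa=2$, and part (b) with $\kappa=d^2$. On a fixed register, the optimal infidelity is therefore $e^{-\Theta(R)}$ for all such models, including local noise.

### C. Product initial states

The floor does not rely on initial system-bath entanglement. Expand $W^\dagger U=\sum_EE\otimes K_E$ in an orthogonal unitary basis containing $I$. The process infidelity for a bath state $\phi$ is $\sum_{E\ne I}\|K_E\phi\|^2$. If this is at most $\eta$ for all $\phi$, Cauchy–Schwarz gives $\|U-W\otimes K_I\|\le d\sqrt\eta$.

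Appendix A uses only that $W_B$ is a contraction. Hence the worst-case process infidelity is at least $d^{-2}$ times the square of the bound in (a).

### D. Completion time

Heralding is used only to return the state to $S$, and each attempt succeeds with probability about $2/3$ or more. If the output may instead be left in a register of $A$, the first stage of Appendix B suffices, and the proof of (a) is unchanged. For that task, (1) holds at a fixed time and without measurements.

## VI. Robust Pulse Synthesis

Write $H=H_B+H_{SB}$ with ${\rm Tr}_SH_{SB}=0$. To first order in $H_{SB}$, the interaction-picture propagator of a pulse is $I-iT\langle\widetilde H_{SB}\rangle$, where

$$
\langle\widetilde H_{SB}\rangle=\frac1T\int_0^T(U_S\otimes e^{-iH_Bt})^\dagger H_{SB}\,(U_S\otimes e^{-iH_Bt})\,dt .
$$

This is the time-averaged error that enters the bound of [1]. Say that a pulse has *filter order $N$* for a set of operators if each $X$ in the set satisfies

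$$
\int_0^Tt^p\,U_S(t)^\dagger XU_S(t)\,dt=0,\qquad0\le p<N .
$$

The bath-independent design criterion of [1] is filter order $1$.

**Theorem 2 (Limit for Ordinary Pulses).**

*(a) For each $n\ge0$ there is an explicit continuous function $a_n:[-1,1]\to[0,1]$ with the following property. Let $U^{(0)}(t)$ be the propagator of a pulse of duration $T_0$ with filter order $1$ for some set. Then*
$$
U_S(t)=U^{(0)}\big(T_0\,a_n(2t/T-1)\big),\qquad T=(n+1)^2T_0,
$$
*implements the same gate with filter order $2n+1$ for that set. At each instant its Hamiltonian is a value of the original Hamiltonian multiplied by a number in $[-1,1]$.*

*(b) Let $T_n$ be the infimum of the durations of pulses that implement $W$, up to a phase, with filter order $2n+1$ for the traceless elements of $\mathcal N$. Then*
$$
\frac{\kappa(n+1)^2}{12\,v}\le T_n\le\frac{5\pi\kappa(n+1)^2}{v}.
$$

*(c) Let $0<\beta\le v$. Let $\Gamma^*$ be the infimum, over pulses implementing $W$, of the supremum of $T\|\langle\widetilde H_{SB}\rangle\|$ over all finite baths with $\|H_B\|\le\beta$ and couplings through $\mathcal N$ with $\|H_{SB}\|\le1$. Then*
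$$
\frac{3\times10^{-4}}{v}\,e^{-1440v/(\kappa\beta)}\le\Gamma^*\le\frac{64\kappa}{v}\,e^{-v/(120\kappa\beta)} .
$$

The proof is in Appendix C. Part (a) requires that the control can be scaled and reversed. The upper bounds in (b) and (c) assume full control of $S$.

A dynamically corrected gate with $\varepsilon(H)=O(\|H\|^{N+1})$ for all $H$ of the form (2) must have filter order $N$. This follows by collecting the terms linear in $H_{SB}$. By (b), every such gate lasts at least $\kappa N^2/(48v)$.

## VII. Example

The example of [1] is a qubit with controls $v_x\sigma_x+v_y\sigma_y$, bounded by $|v_{x,y}|\le v_{\max}$, and coupling $\sigma_z\otimes B$. Theorem 1(a) applies with $\kappa=2$ and $v=\sqrt2\,v_{\max}$.

Theorem 2(a) preserves both the control axes and the amplitude bounds. For $n=1$,

$$
2a_1(x)-1=\begin{cases}2x+\sqrt{3-2x^2},&-1\le x\le-\tfrac13,\\[2pt]-3x,&|x|\le\tfrac13,\\[2pt]2x-\sqrt{3-2x^2},&\tfrac13\le x\le1 .\end{cases}
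$$

Thus any Hadamard pulse that nulls the average of $U_S^\dagger\sigma_zU_S$ can be played forward, backward and forward again, in four times its duration. The result has filter order $3$ and needs no further optimization.

## VIII. Concluding Remarks and Outlook

For time-independent, norm-bounded uncertainty, the optimal performance of a general controller is set by $v/(\kappa\Omega)$. Ordinary pulses follow the same law at first order in the coupling. Several questions remain.

- **Resources.** We have not shown that (1) is attainable to all orders without noiseless ancillas, or with the output in $S$ at a fixed time.
- **Constants.** The two exponents in Theorem 1 are far apart, so the theorem gives the scaling and not a practical error budget.
- **Locality and codes.** For local noise, Section V B leaves the dependence on register size open. Gates on data that are already encoded lie outside our converse, which concerns all states of $S$.

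## Appendix A: Proof of the Converse

### 1. A band-limited probe

Let $0<\beta\le v$ and $t_0=1/(4v)$. Consider a particle on a half-line,

$$
H_B=\frac\beta2\sum_{x\ge1}\big(|x\rangle\langle x+1|+|x+1\rangle\langle x|\big).
$$

This operator has norm $\beta$. The vector $|1\rangle$ is cyclic, with spectral density $\mu(E)=2\sqrt{\beta^2-E^2}/(\pi\beta^2)$. For ${\rm Im}\,z>0$,

$$
\big|\langle1|(z-H_B)^{-1}|1\rangle\big|=\frac2{|z+\sqrt{z^2-\beta^2}|}\le\frac2\beta .\tag{A1}
$$

**Lemma 1.** *There is an unnormalized vector $\phi$ such that $\xi(t)=\langle1|e^{-iH_Bt}|\phi\rangle$ is real and, with $I_0=\int_0^{t_0}\xi^2dt$,*

$$
I_0\ge\frac1{216v},\qquad\int_0^\infty\xi^2dt\le\frac23\kappa I_0,\qquad\|\phi\|^2\le4e^{1440v/(\kappa\beta)} .
$$

*Proof.* Set $b=\beta/2$ and $\tau=\kappa t_0/36$. Take the Kaiser-type window

$$
\xi(t)=\frac{\sin^2\sqrt{\zeta(t)}}{\zeta(t)},\qquad\zeta(t)=\frac t\tau+\frac{b^2t^2}4 .
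$$

It is entire, of exponential type $b$.

For $0\le t\le\min\{\tau,t_0\}$ we have $\zeta\le1+1/256$, so $\xi^2\ge(1-\zeta/6)^4\ge1/3$. Hence $I_0\ge\frac13\min\{\tau,t_0\}\ge t_0/54$.

For $t>0$ we have $\xi\le\min\{1,\tau/t\}$. Therefore

$$
\int_{t_0}^\infty\xi^2dt\le\min\{2\tau,\tau^2/t_0\}\le\frac{6\tau}{t_0}I_0=\frac\kappa6I_0 .
$$

Since $1+\kappa/6\le2\kappa/3$, the second claim follows.

Put $x=1/(b\tau)=288v/(\kappa\beta)$. The function $\zeta$ is negative on an interval of length $4x/b$, where $\zeta\ge-x^2$ and so $\xi^2\le e^{4x}$. By symmetry of $\zeta$, the two remaining half-lines contribute equally to $\int\xi^2$. Each contributes at most $\int_0^\infty\min\{1,(2/bt)^4\}dt=8/(3b)$. Thus

$$
\int_{\mathbb R}\xi^2dt\le\frac{16/3+4xe^{4x}}b\le\frac6b\,e^{5x}.
$$

By the Paley–Wiener theorem, $\xi(t)=\int_{-b}^bh(E)e^{-iEt}dE$ with $h\in L^2$. Take $\phi=h/\mu$ in the spectral representation of $H_B$. On $[-b,b]$ we have $\mu\ge\sqrt3/(\pi\beta)$, so Plancherel's theorem gives

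$$
\|\phi\|^2\le\frac\beta{2\sqrt3}\int_{\mathbb R}\xi^2dt\le4e^{5x}.\qquad\blacksquare
$$

### 2. Two inputs with the same bath marginal

Fix a strategy. Let the bath consist of the particle and a register $S'=\mathbb C^k$. Let $\Phi$ be the projector onto a maximally entangled state of $S'$ and the first factor of $S$. For $1\le j\le r$, define

$$
\Pi=\Phi\otimes|j\rangle\langle j|\otimes I_m,\qquad H_J=H_B+J\,\Pi\otimes|1\rangle\langle1| .
$$

The index $j$ is chosen below. Take $\beta=20\Omega/21$ and $J=\Omega/21$. After truncating the half-line, both $H_B$ and $H_J$ belong to the set (2).

Extend every completed branch to time $T$ by evolving it with $H_B$ alone. This multiplies $U$ by a unitary on $BA$ and does not change $\varepsilon$. The extended evolution has coupling $J\chi_t\Pi\otimes|1\rangle\langle1|$, where $\chi_t$ projects onto the records of branches that are not yet complete.

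Let $U_c(t)$ be the propagator of the strategy on $SA$ without uncertainty. Then $\Pi(t)=U_c(t)^\dagger\chi_t\Pi\,U_c(t)$ is a projector, and the interaction-picture Hamiltonian is

$$
\widetilde H(t)=J\,\Pi(t)\otimes e^{iH_Bt}|1\rangle\langle1|e^{-iH_Bt}.
$$

On $SS'$, consider $\rho_1=\Pi/m$ and the maximally mixed state $\rho_2$. Both have marginal $I/k$ on $S'$. Let $f_i(t)$ be the expectation of $\Pi(t)$ in $\rho_i$, with the ancilla in its initial state, and put $Y_i=\int_0^T\xi^2f_i\,dt$.

Before time $1/v$, no branch is complete. Moreover, $U_c(t)$ is within $vt$ of a unitary on $A$, which commutes with $\Pi$. Hence

$$
f_1(t)\ge1-v^2t^2\quad(0\le t<1/v),\qquad Y_1\ge\tfrac{15}{16}I_0 .\tag{A2}
$$

For $\rho_2$, the register $S'$ stays maximally mixed and uncorrelated under $U_c$. The sum of $f_2(t)$ over the $r$ choices of $j$ is therefore at most $1/k^2$. Some $j$ thus gives

$$
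Y_2\le\frac1\kappa\int_0^\infty\xi^2dt\le\tfrac23I_0 .\tag{A3}
$$

Let $U^{(0)}$ and $U^{(J)}$ be the extended isometries for $H_B$ and $H_J$. Let $z_i$ be the expectation of $U^{(0)\dagger}U^{(J)}$ in $\rho_i\otimes|\phi\rangle\langle\phi|$.

For a truncated half-line, each isometry is within $\varepsilon_{\rm wc}$ of $W$ tensored with a contraction on the bath. So $U^{(0)\dagger}U^{(J)}$ is within $2\varepsilon_{\rm wc}$ of an operator that acts only on the bath. The two inputs have the same bath marginal, and hence

$$
|z_1-z_2|\le4\varepsilon_{\rm wc}\|\phi\|^2 .\tag{A4}
$$

The truncations converge strongly and are uniformly bounded. For fixed $T$ the Dyson series therefore converge, and (A4) holds for the half-line itself.

### 3. All orders in the coupling

Let $\psi$ be a unit vector of $SS'A$. On $L^2([0,T];SS'A)$, define

$$
y(t)=\xi(t)\Pi(t)\psi,\qquad(\mathcal Ky)(t)=\Pi(t)\int_0^t\langle1|e^{-iH_B(t-s)}|1\rangle\,y(s)\,ds .
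$$

The Dyson series of the interaction-picture propagator reads

$$
\langle\psi\otimes\phi|\widetilde U(T)|\psi\otimes\phi\rangle=\|\phi\|^2+\sum_{p\ge1}(-iJ)^p\langle y,\mathcal K^{p-1}y\rangle .
$$

Multiply the causal convolution kernel by $e^{-\eta t}$. Its Fourier transform is then bounded by $2/\beta$, by (A1). Letting $\eta\downarrow0$ gives $\|\mathcal K\|\le2/\beta$, *independently of $T$*.

Since $2J/\beta=1/10$, the terms with $p\ge2$ sum to at most $J\|y\|^2/9$. Averaging over the eigenvectors of $\rho_i$ gives

$$
\big|z_i-\|\phi\|^2+iJY_i\big|\le JY_i/9 .
$$

By (A2) and (A3),

$$
|z_1-z_2|\ge J\big(\tfrac89Y_1-\tfrac{10}9Y_2\big)\ge\tfrac5{54}JI_0 .
$$

Combining this with (A4) and Lemma 1 yields

$$
\varepsilon_{\rm wc}\ge\frac{5}{54\cdot21\cdot216\cdot16}\,R^{-1}e^{-1512R/\kappa}.
$$

The prefactor exceeds $10^{-6}$, which proves Theorem 1(a). $\blacksquare$

## Appendix B: A Strategy That Attains the Limit

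### 1. Elementary operations

Put $s_0=\pi/v$. Write a unitary $P$ as $e^{-ih_P}$, where $h_P$ is a Hermitian function of $P$ with $\|h_P\|\le\pi$. Define

$$
G_P(s)=\exp(-ih_P-isH).
$$

For $s\ge s_0$ this is an admissible evolution of duration $s$, while $G_P(0)=P$ is the ideal instantaneous pulse. The Dyson series gives $\|G_P^{(p)}(s)\|\le\Omega^p$ for all real $s$ and $p\ge1$.

In particular $\|G_W(s_0)-W\otimes I\|\le\pi/R$, which is the first bound in Theorem 1(b). The second bound is trivial for $R<800\kappa$. We therefore assume $R\ge800\kappa$ and set

$$
n=\lfloor R/(800\kappa)\rfloor,\qquad\delta=e^{-(n+1)},\qquad M=3(n+1).
$$

Let $\mathcal G$ be the $\kappa$ operators generated, up to phases, by the clock and shift on $\mathbb C^k$ and the shift on $\mathbb C^r$. Let $\mathcal F$ be the $rm^2$ operators generated by the clock on $\mathbb C^r$ and the clock and shift on $\mathbb C^m$. The elements of $\mathcal F$ commute with $H$. The $d^2$ products $PQ$, with $P\in\mathcal G$ and $Q\in\mathcal F$, form an orthogonal operator basis. We use two facts.

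*Teleportation.* Identify the ancilla label $|P,Q\rangle$ with the vector $d^{-1/2}\sum_{a,b}\overline{(PQ)_{ba}}\,|a\rangle_D|b\rangle_{D'}$ of two ancilla registers. These vectors are orthonormal. Completeness of the operator basis gives, for any $d$-dimensional register $X$,

$$
\frac1d\sum_{P,Q}|P,Q\rangle\otimes PQ|\psi\rangle_X=|\psi\rangle_D\otimes\frac1{\sqrt d}\sum_b|b\rangle_{D'}|b\rangle_X .\tag{B1}
$$

*Free pulses.* Suppose that a unitary $Y$ on $SA$ commutes with $\mathcal N$. Then $G_Y(s_0)=Ye^{-iHs_0}$ exactly. Also, conjugating a controlled evolution by $Y$ merely conjugates its control Hamiltonian. An instantaneous $Y$ can thus be commuted into an idle period of length $s_0$ and realized there without error. We apply this to elements of $\mathcal F$ controlled by an ancilla label.

### 2. Coherent extrapolation

Let $L=16\kappa n^2s_0$, and take the durations

$$
s_j=s_0+\frac L2\Big(1-\cos\frac{j\pi}{2n}\Big),\qquad0\le j\le2n .
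$$

Let $c_j=\prod_{i\ne j}s_i/(s_i-s_j)$. Then $p(0)=\sum_jc_jp(s_j)$ for every polynomial of degree at most $2n$. The sign of $c_j$ is $(-1)^j$, and $\sum_jc_j=1$.

Put $\nu=\sum_{j\text{ odd}}|c_j|$, so that $\sum_{j\text{ even}}c_j=1+\nu$. Apply the extrapolation formula to the Chebyshev polynomial $\mathsf T_{2n}(1-2(s-s_0)/L)$, which equals $(-1)^j$ at $s_j$. This gives

$$
1+2\nu=\mathsf T_{2n}(1+2s_0/L)\le\cosh\big(4n\sqrt{s_0/L}\big)=\cosh\kappa^{-1/2}\le1+1/\kappa .
$$

Hence $\kappa\nu\le1/2$.

**Lemma 2.** *There is a unitary $O$ on the index register with the following property. Every operator-valued function $g$ with $\|g^{(n+1)}\|\le(2\Omega)^{n+1}$ on $[0,s_{2n}]$ satisfies*

$$
\Big\|O\sum_{j\text{ even}}\sqrt{c_j}\,|j\rangle\otimes g(s_j)-|*\rangle\otimes g(0)-\sum_{j\text{ odd}}\sqrt{|c_j|}\,|j\rangle\otimes g(s_j)\Big\|\le3\delta ,
$$

*where $*$ is an additional index value.*

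*Proof.* For a complex polynomial $p$ of degree at most $n$, apply the extrapolation formula to $|p|^2$:

$$
\sum_{j\text{ even}}c_j|p(s_j)|^2=|p(0)|^2+\sum_{j\text{ odd}}|c_j|\,|p(s_j)|^2 .
$$

The two linear maps from polynomials to the vectors in the lemma thus preserve the same norm. They are therefore related by a unitary $O$. By linearity, the relation is exact for operator-valued polynomials of degree at most $n$.

Since $s_{2n}\le17\kappa n^2s_0$, the Taylor polynomial of $g$ has remainder at most

$$
\frac{(2\Omega s_{2n})^{n+1}}{(n+1)!}\le\Big(\frac{34\pi e\,\kappa n}R\Big)^{n+1}\le\delta .
$$

The remainder contributes at most $2\sqrt{1+\nu}\,\delta\le3\delta$. $\blacksquare$

The unitary $O$ does not depend on $H$. By the Leibniz rule, the hypothesis of the lemma holds for a product, in either order, of $G_P(s)$, $e^{iHs}$ and constant unitaries.

### 3. Moving the input into the ancilla

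A *letter* is a pair $(P,j)$ with $P\in\mathcal G\setminus\{I\}$ and $0\le j\le2n$. It is *odd* if $j$ is odd. A word $w=(P_1,j_1)\cdots(P_p,j_p)$ has weight $c(w)=\prod_i|c_{j_i}|$. The empty word $\emptyset$ has weight $1$.

For $p\le M+1$, let $U_w$ be the evolution that applies $G_{P_1}(s_{j_1})$ first, continues through the word, and then idles until the common time $(M+1)s_{2n}+s_0$.

Let $\mathcal W_p$ be the set of words of $p$ odd letters. Its total weight is $\gamma^p$, where $\gamma=(\kappa-1)\nu\le1/2$. Put $\mathcal W=\bigcup_{p\le M}\mathcal W_p$ and $\Sigma=\sum_{p\le M}\gamma^p$.

Prepare the ancilla state

$$
\frac1{\sqrt Z}\Big(|\emptyset\rangle+\sum_{P\ne I}\sum_{w\in\mathcal W}\sum_{j\text{ even}}\sqrt{c_j\,c(w)}\,|(P,j)w\rangle\Big),
$$

where $Z=1+(\kappa-1)(1+\nu)\Sigma=\kappa\Sigma+\gamma^{M+1}$. Run the word stored in the ancilla. The control Hamiltonian is block diagonal in the label, so its norm is at most $v$. Then apply $O$ to the first index $j$, in each block $(P,w)$.

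In such a block, the evolution is a function $g(s)$ of the first duration $s$. It has the form $e^{iHs}VG_P(s)$ with $V$ a constant unitary, and $g(0)=U_wP$. The blocks are orthogonal and have total weight $(\kappa-1)\Sigma/Z\le1$. By Lemma 2, the result is within $3\delta$ of

$$
\frac1{\sqrt Z}\Big(\sum_{w\in\mathcal W\cup\mathcal W_{M+1}}\sqrt{c(w)}\,|w\rangle\otimes U_w+\sum_{P\ne I}\sum_{w\in\mathcal W}\sqrt{c(w)}\,|(P,*)w\rangle\otimes U_wP\Big).
$$

Here we used that each nonempty odd word is uniquely of the form $(P,j)w$.

For $w\in\mathcal W$, relabel $|w\rangle$ as $|I,w\rangle$ and $|(P,*)w\rangle$ as $|P,w\rangle$. The words in $\mathcal W_{M+1}$ carry probability $\eta\le2^{-M-1}$. Dropping them and renormalizing changes the isometry by at most $\sqrt{2\eta}\le\delta$. We are thus within $4\delta$ of

$$
\frac1{\sqrt\Sigma}\sum_{w\in\mathcal W}\sqrt{c(w)}\,|w\rangle\otimes U_w\ \frac1{\sqrt\kappa}\sum_{P\in\mathcal G}|P\rangle\otimes P .
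$$

Precede the whole evolution by the free pulse $|\mathcal F|^{-1/2}\sum_Q|Q\rangle\otimes Q$, realized in the final idle period. By (B1), the input is then in the register $D$, on which $U_w$ does not act. The isometry is within $4\delta$ of the identity map from $S$ to $D$, tensored with an isometry from $B$ to everything else.

Now apply $W$ to $D$, which is an ancilla operation.

### 4. Returning the state to the system

One *round* proceeds as follows. Let

$$
g(s)=G_{\rm SWAP}(s)\,e^{-iH(s_{2n}+s_0-s)},
$$

where SWAP exchanges $S$ and $D$. Prepare fresh labels in the state

$$
\frac1{\sqrt{1+\kappa\nu}}\Big(\sum_{j\text{ even}}\sqrt{c_j}\,|I,j\rangle+\sum_{P\ne I}\sum_{j\text{ odd}}\sqrt{|c_j|}\,|P,j\rangle\Big)\otimes\frac1{\sqrt{|\mathcal F|}}\sum_Q|Q\rangle .
$$

On the branch $(P,j,Q)$, apply $Q_S^\dagger\,g(s_j)\,(PQ)_D$. The factor $(PQ)_D$ is an ancilla operation. The factor $Q_S^\dagger$ is a free pulse, realized in the initial idle period. Then apply $O$ in the block $P=I$.

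We have $Q_S^\dagger g(0)Q_D=g(0)$. By Lemma 2, the result is within $3\delta$ of the ideal round

$$
\frac1{\sqrt{(1+\kappa\nu)|\mathcal F|}}\sum_Q|Q\rangle\otimes\Big(|I,*\rangle\otimes g(0)+\sum_{P\in\mathcal G}\sum_{j\text{ odd}}\sqrt{|c_j|}\,|P,j\rangle\otimes Q_S^\dagger\,g(s_j)\,(PQ)_D\Big).
$$

At the checkpoint, measure whether the index is $*$. In the ideal round there are two cases.

- The index is $*$, with probability $1/(1+\kappa\nu)\ge2/3$ for every input. The operation applied is an idle period followed by an exact SWAP. The state of $D$ is now in $S$, and we declare the gate complete.
- Otherwise, remove $Q_S^\dagger$ by a free pulse of duration $s_0$. For each $j$, the sum over $P$ and $Q$ is now complete. By (B1) with $X=D$, the state is intact in a new ancilla register. That register plays the role of $D$ in the next round.

We stop unconditionally after $M$ rounds.

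### 5. Total error

Replace the actual operations by the ideal ones, starting with the earliest. The first stage costs $4\delta$. The ideal process enters round $l+1$ with amplitude at most $3^{-l/2}$, so the rounds together cost at most

$$
3\delta\sum_{l\ge0}3^{-l/2}<8\delta .
$$

In the ideal process, the successful branches have the form $W\otimes(\text{an operator on the bath})$. They carry a total probability $1-\eta'$, independent of the input, with $\eta'\le3^{-M}$. Dropping the remaining branch and renormalizing costs at most $\sqrt{2\eta'}\le2\delta$.

Hence $\varepsilon(H)\le14\delta\le14e^{-R/(800\kappa)}$ for every $H$ in the set (2). This proves Theorem 1(b). $\blacksquare$

## Appendix C: Proofs for Ordinary Pulses

### 1. The reparametrization

**Lemma 3.** *There is a continuous, piecewise smooth function $a_n:[-1,1]\to[0,1]$ with $a_n(-1)=0$, $a_n(1)=1$ and $|a_n'|\le(n+1)^2/2$, such that*

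$$
\int_{-1}^1p(x)\,\Psi(a_n(x))\,dx=\int_{-1}^1p(x)\,dx\int_0^1\Psi(a)\,da
$$

*for every continuous $\Psi$ and every polynomial $p$ of degree at most $2n$.*

*Proof.* We use the following standard facts [18]. The Jacobi polynomial $P_\ell^{(\alpha,\alpha')}$ solves

$$
(1-x^2)u''+[\alpha'-\alpha-(\alpha+\alpha'+2)x]u'+\lambda u=0,\qquad\lambda=\ell(\ell+\alpha+\alpha'+1).\tag{C1}
$$

For $\alpha,\alpha'>-1$, its zeros are simple and lie in $(-1,1)$.

For $0\le a\le1$, let $u_a$ and $w_a$ be the monic multiples of $P_{n+1}^{(-a,a-1)}$ and $P_n^{(a,1-a)}$. Denote their zeros by $x_0(a)<\dots<x_n(a)$ and $y_1(a)<\dots<y_n(a)$. At the endpoints,

$$
u_0=(x+1)w_0,\qquad u_1=(x-1)w_1 .\tag{C2}
$$

*Motion of the zeros.* Evaluating (C1) at a zero and at $\pm1$ gives

$$
\sum_{j\ne i}\frac2{x_i-x_j}=\frac{1+\alpha}{1-x_i}-\frac{1+\alpha'}{1+x_i},\qquad\sum_i\frac{1+\alpha}{1-x_i}=\sum_i\frac{1+\alpha'}{1+x_i}=\frac\lambda2 .\tag{C3}
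$$

Differentiate the first equation in the direction $(\dot\alpha,\dot\alpha')=(-1,1)$:

$$
\sum_{j\ne i}\frac{2(\dot x_i-\dot x_j)}{(x_i-x_j)^2}+\Big(\frac{1+\alpha}{(1-x_i)^2}+\frac{1+\alpha'}{(1+x_i)^2}\Big)\dot x_i=\frac1{1-x_i}+\frac1{1+x_i}.
$$

At an index where $\dot x_i$ is smallest, the sum on the left is nonpositive. Hence

$$
\dot x_i\ge\min\Big\{\frac{1-x_i}{1+\alpha},\frac{1+x_i}{1+\alpha'}\Big\}\ge\frac2\lambda ,
$$

where the last step uses (C3).

For $u_a$ we have $\lambda=(n+1)^2$. For $w_a$ we have $\lambda=n(n+2)$, and the direction is reversed. So the $x_i(a)$ increase and the $y_i(a)$ decrease, all at speed at least $2/(n+1)^2$.

By (C2), $x_0(0)=-1$, $x_{i-1}(1)=y_i(1)$, $y_i(0)=x_i(0)$ and $x_n(1)=1$. The ranges of $x_0,y_1,x_1,\dots,y_n,x_n$ therefore tile $[-1,1]$ in this order. Define $a_n$ on each range as the inverse function. It has the stated endpoint values and derivative bound.

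*Moments.* The function $C(z)=(z-1)^a(z+1)^{1-a}w_a(z)$ solves the same equation (C1) as $u_a$, by the standard exchange of exponents at $\pm1$. At infinity, that equation has exponents $n+1$ and $-(n+1)$. The Laurent series of $C$ and $u_a$ both begin with $z^{n+1}$, so $C-u_a=O(z^{-n-1})$.

It follows that $\ln(C/u_a)=O(z^{-2n-2})$. Comparing coefficients gives, for every polynomial $q$ of degree at most $2n+1$,

$$
\sum_iq(x_i(a))-\sum_iq(y_i(a))=a\,q(1)+(1-a)\,q(-1).
$$

Differentiate in $a$ and put $p=q'$:

$$
\sum_ip(x_i)\,|\dot x_i|+\sum_ip(y_i)\,|\dot y_i|=\int_{-1}^1p\,dx .
$$

Multiply by $\Psi(a)$, integrate over $a$, and change variables on each range. $\blacksquare$

For Theorem 2(a), take $\Psi(a)=U^{(0)}(T_0a)^\dagger XU^{(0)}(T_0a)$, whose integral vanishes. The new Hamiltonian is the old one multiplied by $2T_0a_n'/T$, which lies in $[-1,1]$.

### 2. Minimum duration

*Upper bound.* We first build a pulse of filter order $1$, following [5]. The group $\mathcal G$ has three generators $\gamma$, where trivial ones are allowed. Follow an Eulerian cycle of its directed Cayley graph. Traverse the edge from $g$ to $g\gamma$ along $g\,e^{-i\theta h_\gamma}$, $0\le\theta\le1$, in time $s_0$.

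Once at each vertex $g\ne I$, run along $g\,e^{-i\theta h_W}$ and back, in time $2s_0$. After the cycle, run along $e^{-i\theta h_W}$ in time $2s_0$. The total duration is $5\kappa s_0$, and the gate is $W$ up to a phase.

Each point $u$ of these four basic paths is visited in the form $gu$, with equal time weight for every $g\in\mathcal G$. Since $\sum_gg^\dagger Xg=0$ for traceless $X\in\mathcal N$, the pulse has filter order $1$. Part (a) now gives $T_n\le5\pi\kappa(n+1)^2/v$.

*Lower bound.* Take a pulse of filter order $2n+1$ and duration $T$, and put $\Lambda=T/(n+1)^2$. In terms of Legendre polynomials, let

$$
q(t)=\frac1{(n+1)^2}\sum_{j=0}^n(2j+1)P_j(1-2t/T).
$$

Then $q(0)=1$ and $\int_0^Tq^2dt=\Lambda$. Also, $q$ is proportional to $P_n^{(1,0)}(1-2t/T)$. By (C3), its zeros $t_i>0$ satisfy $\sum_i1/t_i=n(n+2)/(2T)\le1/(2\Lambda)$. Hence $q(t)=\prod_i(1-t/t_i)\ge1-t/(2\Lambda)$ for $0\le t\le2\Lambda$.

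Take $\Pi$ and $f_1$ from Appendix A. The operator $\Pi-I/\kappa$ has zero partial trace over $S$, so the filter condition gives $\int q^2f_1\,dt=\Lambda/\kappa$. By (A2), $f_1\ge(1-vt)^2$ for $t<1/v$. Thus

$$
\frac\Lambda\kappa\ge\int_0^\infty\Big(1-vt-\frac t{2\Lambda}\Big)_+^2dt=\frac{2\Lambda}{3(1+2\Lambda v)} .
$$

This gives $\Lambda v\ge\kappa/3-1/2\ge\kappa/12$, and proves Theorem 2(b).

### 3. The time-averaged error

For the lower bound, use the bath of Appendix A with $H_{SB}=(\Pi-I/\kappa)\otimes|1\rangle\langle1|$. Take the expectation in $\rho_1\otimes|\phi\rangle\langle\phi|$. By (A2) and Lemma 1,

$$
T\|\langle\widetilde H_{SB}\rangle\|\,\|\phi\|^2\ge\int_0^T\xi^2\,(f_1-1/\kappa)\,dt\ge\big(\tfrac{15}{16}-\tfrac23\big)I_0 .
$$

Finite truncations approach this value. The estimates of Lemma 1 then give the stated lower bound.

For the upper bound, put $x=v/(120\kappa\beta)$. If $x<1$, a pulse of duration $\pi/v$ suffices. Otherwise use the pulse of part (b) with $n+1=\lfloor x\rfloor$ and $T=5\pi\kappa(n+1)^2/v$.

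Expand $e^{iH_Bt}H_{SB}e^{-iH_Bt}$ about $T/2$ to degree $2n$. The polynomial part integrates to zero by the filter condition. The derivative of order $p$ has norm at most $(2\beta)^p$, and $e\beta T/(2n+1)\le1/e$. Therefore

$$
T\|\langle\widetilde H_{SB}\rangle\|\le T\,\frac{(\beta T)^{2n+1}}{(2n+1)!}\le Te^{-(2n+1)}\le\frac{64\kappa}v\,e^{-x}.
$$

This proves Theorem 2(c). $\blacksquare$

## References

[1] R. L. Kosut, D. A. Lidar and H. Rabitz, *A Fundamental Bound for Robust Quantum Gate Control*, arXiv:2507.01215.

[2] J. Berberich, R. L. Kosut and T. Schulte-Herbrüggen, arXiv:2412.00736.

[3] K. Khodjasteh, T. Erdélyi and L. Viola, *Limits on Preserving Quantum Coherence using Multi-Pulse Control*, arXiv:1009.1810.

[4] G. S. Uhrig, Phys. Rev. Lett. **98**, 100504 (2007).

[5] L. Viola and E. Knill, Phys. Rev. Lett. **90**, 037901 (2003); K. Khodjasteh and L. Viola, Phys. Rev. Lett. **102**, 080501 (2009).

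[6] K. Khodjasteh, D. A. Lidar and L. Viola, Phys. Rev. Lett. **104**, 090501 (2010).

[7] J. Zeng and X.-H. Deng, arXiv:2510.07183.

[8] L. Balada Gaggioli, arXiv:2610.21596.

[9] L. Kim and M. Marvian, arXiv:2602.05343.

[10] B. Li, F. A. Calderon-Vargas, J. Zeng and E. Barnes, arXiv:2103.08506; L. Van Damme, D. Sugny and S. J. Glaser, arXiv:2108.05190.

[11] Y. Hao and M. Bukov, arXiv:2610.24039.

[12] J. S. Freudenberg and D. P. Looze, IEEE Trans. Autom. Control **30**, 555 (1985).

[13] T. Kato, Math. Ann. **162**, 258 (1966).

[14] K. Temme, S. Bravyi and J. M. Gambetta, Phys. Rev. Lett. **119**, 180509 (2017); M. Krebsbach, B. Trauzettel and A. Calzona, Phys. Rev. A **106**, 062436 (2022).

[15] A. M. Childs and N. Wiebe, Quantum Inf. Comput. **12**, 901 (2012).

[16] C. H. Bennett *et al.*, Phys. Rev. Lett. **70**, 1895 (1993).

[17] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems* (AMS, 1977).

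[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), Chapters IV and VI.
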